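# Two Groupcast Messages over the K-User DM Broadcast Channel: When Does a Codebook That Carries No Message Help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-letter inner bound of Salman and Varanasi for two groupcast messages may assign a codebook to any set of receivers. If the set contains neither group, its codebook carries no part of either message. We determine when such *message-free* codebooks can enlarge the rate region of a discrete memoryless broadcast channel. Without binning, they never can. With binning, taken in a form that contains the region of Romero and Varanasi, they can if and only if the groups are not nested and at least three receivers want only one message.

More precisely, the only message-free sets needed under binning are those that strictly contain the intersection of the groups. For each of them we construct a channel whose capacity region is achieved with three codebooks, but not by the message-carrying codebooks and the other sets of this kind together. If the set includes a receiver that wants only the first message and one that wants only the second, then on a family of channels of growing capacity the loss is at least a constant fraction of the sum capacity, the constant depending only on the number of receivers. This first happens with four receivers.

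## I. Introduction

A transmitter sends two independent messages over a $K$-receiver discrete memoryless (DM) broadcast channel (BC), one to a group $S_1$ of receivers and the other to a group $S_2$. Random coding schemes for this problem are assembled from auxiliary codebooks, each decoded by some set of receivers. We ask whether a set that contains neither group ever needs a codebook.

In the classical schemes, every codebook represents part of a message. This holds for superposition coding [2], for Marton's binning scheme [3], and for the three-receiver scheme of Nair and El Gamal [4]. Whoever wants a message must decode all of its parts, so the receivers that decode such a codebook include a whole group.

Salman and Varanasi [1] dropped this restriction, building on a framework of Romero and Varanasi (see [5]). Their inner bound is indexed by a *message set expansion*, a family $\mathsf F$ of sets of receivers with one codebook for each set. They identify the codebooks of message rate zero as a new feature and suggest that these may enlarge the region. They do not prove a strict gain. The framework in [5] also allows binning, for any $\mathsf F$. To our knowledge, nobody has asked which of the additional codebooks are needed in that setting.

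The closest precedents come from compound channels. Nair, El Gamal and Chia [6] give each receiver of a common message its own codeword for precoding against a known state. Benammar, Piantanida and Shamai [7] use such private descriptions on the compound BC and exhibit a gain for dirty-paper codes. These codebooks serve receivers that want the same message, and we call them *one-sided*. In a related direction, Gohari, El Gamal and Anantharam [8] showed that the message-carrying common codebook cannot be removed from Marton's scheme.

### A. Main Contributions

All results concern finite alphabets, two messages and single-letter regions.

1. Without binning, message-free codebooks can be deleted from any expansion at no loss (Theorem 1).
2. With binning, a message-free codebook is unnecessary unless its set strictly contains $S_1\cap S_2$ (Theorem 2).
3. Each remaining message-free codebook is needed to achieve capacity on some channel (Theorems 3 and 4). The converses hold over all coding distributions, with no bound on the auxiliary alphabets.

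The main result is Theorem 3. It concerns *two-sided* codebooks, which are shared by receivers that want different messages. We know of no earlier gain from such a codebook. In our example it describes an interference term that depends on both messages, and the gain grows linearly with the capacity.

Section II defines the regions. Sections III and IV remove the redundant codebooks, and Section V shows that the others are needed. Section VI states the resulting classification, and Section VII concludes.

## II. System Model and Preliminaries

### A. System Model

The channel has input $X$ and outputs $Y_1,\dots,Y_K$. Logarithms are to base 2. For $i=1,2$, a message of rate $R_i$ is wanted by the receivers in $S_i$. The two groups are distinct and nonempty, and their union is $[1:K]$. Achievability refers to vanishing average error probability.

Following [1], the receivers in $S_p=S_1\cap S_2$ are *private*. The $L_i$ receivers in $S_i\setminus S_p$ are *common receivers of type $i$*. The messages are *nested* if $L_1L_2=0$.

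Let $\mathsf P$ be the family of nonempty subsets of $[1:K]$, and let $\mathsf E=\{S_1,S_2\}$. Write ${\uparrow}\mathsf E$ for the family of sets containing $S_1$ or $S_2$. A set $S\in\mathsf P\setminus{\uparrow}\mathsf E$ is *message-free*. The *trace* of any set $S$ is $S\setminus S_p$. A message-free set with nonempty trace is *one-sided* if its trace has receivers of only one type, and *two-sided* otherwise.

An *expansion* is a family $\mathsf F$ with $\mathsf E\subseteq\mathsf F\subseteq\mathsf P$. A subfamily $\Lambda\subseteq\mathsf F$ is an *up-set* if it is closed under passing to supersets in $\mathsf F$. Put
$${\uparrow}S=\{S'\in\mathsf F:S'\supseteq S\},\qquad \mathsf W_k=\{S\in\mathsf F:k\in S\}.$$
An up-set $\Lambda\subseteq\mathsf W_k$ is *relevant* to receiver $k$ if $k$ is private, or if $k$ has type $i$ and $S_i\notin\Lambda$. Imposing constraints only at relevant up-sets expresses non-unique decoding.

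### B. The Rate Regions Without and With Binning

Split $R_i$ into nonnegative parts indexed by the members of ${\uparrow}S_i$. Let $r_S$ be the total rate assigned to $S$, so that $r_S=0$ when $S$ is message-free. For any vector indexed by $\mathsf F$, we write sums as $r(\Lambda)=\sum_{S\in\Lambda}r_S$. In both definitions below, $Q$ and $U_{\mathsf F}=(U_S)_{S\in\mathsf F}$ are finite random variables and $X$ is a function of them.

**Definition 1.** The pair $(R_1,R_2)$ lies in $\mathcal R(\mathsf F)$ if, for every $\epsilon>0$, there are split rates and a law $p(q)\prod_Sp(u_S|u_{{\uparrow}S\setminus\{S\}},q)$ such that
$$r(\mathsf W_k\setminus\Lambda)\le I(U_{\mathsf W_k};Y_k|U_\Lambda,Q)+\epsilon \tag{1}$$
for every $k$ and every $\Lambda$ relevant to $k$.

This is the closure of the region in [1, Theorem 1]. Indeed, lowering each split rate by $\epsilon$, but not below zero, removes the slack.

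**Definition 2.** The pair $(R_1,R_2)$ lies in $\mathcal B(\mathsf F)$ if, for every $\epsilon>0$, there are split rates, an arbitrary law of $(Q,U_{\mathsf F})$, and real numbers $\beta_S$ such that
$$r(\Lambda)+\beta(\Lambda)\le H(U_\Lambda|Q)\quad\text{for every up-set }\Lambda, \tag{2}$$
$$H(U_{\mathsf W_k}|U_\Lambda,Y_k,Q)\le\beta(\mathsf W_k\setminus\Lambda)+\epsilon\quad\text{for every $k$ and relevant }\Lambda. \tag{3}$$

Both regions grow with $\mathsf F$, since an unused auxiliary can be made constant.

**Remark 1 (Relation to Marton coding).** Give codebook $S$ a total rate $\tilde R_S\ge r_S$, and put
$$\beta_S=H(U_S|U_{{\uparrow}S\setminus\{S\}},Q)-\tilde R_S.$$
Then (2) is the covering condition of [5, Theorem 3] for the inclusion order. The decoding condition there is $\tilde R(\mathsf W_k\setminus\Lambda)\le I(U_{\mathsf W_k};Y_k|U_\Lambda,Q)$, which implies (3) by the chain rule. Hence $\mathcal B(\mathsf F)$ contains that region as well as $\mathcal R(\mathsf F)$. Definition 2 uses the random-binning form of [9], [10].

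**Proposition 1.** *$\mathcal B(\mathsf F)$ is contained in the capacity region.*

The proof is a routine application of [9] and is given in Appendix A.

For a random variable $\Xi$, define
$$s(\Lambda;\Xi)=H(U_\Lambda,\Xi|Q)-\beta(\Lambda),\qquad s(\Lambda)=H(U_\Lambda|Q)-\beta(\Lambda).$$
Condition (3) then reads $s(\mathsf W_k;Y_k)\le s(\Lambda;Y_k)+\epsilon$.

**Lemma 1.** *Suppose that (2) holds, and let $\Lambda,\Lambda'$ be up-sets. Then*
$$s(\Lambda)\ge r(\Lambda)\ge\sum_{i:\,S_i\in\Lambda}R_i, \tag{4}$$
$$s(\Lambda;\Xi)+s(\Lambda';\Xi)-s(\Lambda\cup\Lambda';\Xi)-s(\Lambda\cap\Lambda';\Xi)=I(U_\Lambda;U_{\Lambda'}|U_{\Lambda\cap\Lambda'},\Xi,Q). \tag{5}$$
*If $\Xi$ determines $Y_k$ and the inequality in (3) holds at $\Lambda\cap\mathsf W_k$, then*
$$s(\Lambda\cup\mathsf W_k;\Xi)\le s(\Lambda;\Xi)+\epsilon. \tag{6}$$

*Proof.* An up-set containing $S_i$ contains every set that carries part of $R_i$, which gives (4). In (5), the $\beta$ terms cancel. For (6), the difference of the two $s$ terms is $H(U_{\mathsf W_k}|U_\Lambda,\Xi,Q)-\beta(\mathsf W_k\setminus\Lambda)$. The entropy here is at most $H(U_{\mathsf W_k}|U_{\Lambda\cap\mathsf W_k},Y_k,Q)$. ∎

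We also use the functional representation lemma [11, Appendix B]. It states that any finite pair $(A,B)$ can be realized with $B$ a function of $(A,Z)$, where $Z$ is finite and independent of $A$.

## III. Message-Free Codebooks Without Binning

**Theorem 1.** *For every DM BC and every expansion,*
$$\mathcal R(\mathsf F)=\mathcal R(\mathsf F\cap{\uparrow}\mathsf E).$$
*Independent auxiliary random variables suffice for this region.*

*Proof.* Take a solution of (1). By functional representation, write each $U_S$ as a function of $(U_{{\uparrow}S\setminus\{S\}},Q,Z_S)$, with $Q$ and the $Z_S$ mutually independent.

For an up-set $\Lambda$, the tuple $U_\Lambda$ is a function of $(Z_\Lambda,Q)$, and $X$ is a function of $(U_\Lambda,Q,Z_{\mathsf F\setminus\Lambda})$. Therefore $H(Y_k|Z_\Lambda,Q)=H(Y_k|U_\Lambda,Q)$, and (1) holds with $Z$ in place of $U$. After approximating the laws of the $Z_S$ by rational ones, we may take every $Z_S$ uniform on a cyclic group, with slack $2\epsilon$.

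We now distribute each $Z_S$ among the message-carrying sets above it by additive secret sharing. Put
$$\mathsf F'=\mathsf F\cap{\uparrow}\mathsf E,\qquad \mathsf F'_S=\mathsf F'\cap{\uparrow}S.$$
If $\mathsf F'_S$ is nonempty, generate $Z_S$ as a sum of independent uniform shares, one for each member of $\mathsf F'_S$. If it is empty, append $Z_S$ to $Q$. Call the enlarged time-sharing variable $Q'$. For $S'\in\mathsf F'$, let $U'_{S'}$ consist of the shares given to $S'$. These auxiliaries are independent.

For an up-set $\Lambda$ of $\mathsf F'$, put $\Lambda^+=\{S\in\mathsf F:\mathsf F'_S\subseteq\Lambda\}$. This is an up-set of $\mathsf F$ with $\Lambda^+\cap\mathsf F'=\Lambda$. Given $(U'_\Lambda,Q')$, the tuple $Z_{\Lambda^+}$ is known, and the other $Z_S$ remain independent and uniform. Hence
$$H(Y_k|U'_\Lambda,Q')=H(Y_k|Z_{\Lambda^+},Q).$$

Let $\Lambda\subseteq\mathsf W'_k=\mathsf W_k\cap\mathsf F'$ be relevant to $k$. Then $\Lambda^+\cap\mathsf W_k$ is relevant to $k$ in $\mathsf F$, and $(\mathsf W'_k)^+\supseteq\mathsf W_k\cup\Lambda^+$. Thus
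$$\begin{aligned}
I(U'_{\mathsf W'_k};Y_k|U'_\Lambda,Q')&\ge I(Z_{\mathsf W_k};Y_k|Z_{\Lambda^+},Q)\\
&\ge I(Z_{\mathsf W_k};Y_k|Z_{\Lambda^+\cap\mathsf W_k},Q)\\
&\ge r(\mathsf W_k\setminus\Lambda^+)-2\epsilon\\
&=r(\mathsf W'_k\setminus\Lambda)-2\epsilon.
\end{aligned}$$
The second step uses the independence of the $Z_S$. The last uses the fact that $r$ vanishes outside $\mathsf F'$. ∎

**Remark 2 (Consequences for [1]).** For $\mathsf E=\{1,123\}$, the region with all seven codebooks equals the region for $\{1,12,13,123\}$. Theorem 1 also settles two points left open in [1, Section VII]. The combination network region for two messages, each wanted by $K-1$ receivers, is obtained with $\mathsf F={\uparrow}\mathsf E$. Moreover, dependent auxiliaries are never required. The first step of the proof is the device used for two receivers in [12].

## IV. Redundant Codebooks Under Binning

Define
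$$\mathsf F^*=\mathsf E\cup\{S\in\mathsf P:S\supsetneq S_p\}.$$

**Theorem 2.** *For every DM BC, $\mathcal B(\mathsf P)=\mathcal B(\mathsf F^*)$.*

*Proof.* If $S_p$ is empty, then $\mathsf F^*=\mathsf P$. Otherwise, take a solution of (2)–(3) for $\mathsf P$.

*Step 1: private receivers can decode every codebook.* Raise the $\beta_S$ one at a time, as far as (2) permits. This preserves (3), and afterwards every $S$ lies in an up-set at which (2) is tight. By (5), the nonnegative function $s-r$ is submodular, so a union of tight up-sets is tight. Hence $s(\mathsf P)=R_1+R_2$.

For a private receiver $k$ and any up-set $\Lambda$, (6) and (4) now give
$$s(\Lambda;Y_k)+\epsilon\ge s(\Lambda\cup\mathsf W_k;Y_k)\ge R_1+R_2+H(Y_k|X)=s(\mathsf P;Y_k). \tag{7}$$

*Step 2: merge the sets with equal traces.* Let $\mathsf F=\{S:S\supseteq S_p\}$. Move each $U_S$ to the index $S\cup S_p$, concatenating the variables and adding the $\beta$ values that arrive at the same index. The split rates stay where they are.

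The preimage of an up-set under this map is an up-set, so (2) holds. For a common receiver, the preimage of the new $\mathsf W_k$ is the old one and relevance is preserved, so (3) holds. For a private receiver, (3) follows from (7). If the messages are nested, then $\mathsf F=\mathsf F^*$ and the proof is complete.

*Step 3: remove $S_p$ when the messages are not nested.* Here $\mathsf F^*=\mathsf F\setminus\{S_p\}$, and the only up-set containing $S_p$ is $\mathsf F$. Write $X$ as a function of $(U_{\mathsf F^*},Q,Z)$, with $Z$ independent of $(U_{\mathsf F^*},Q)$. At the cost of a further $\epsilon$ in (3), take $Z$ uniform on a cyclic group.

Put $\eta=s(\mathsf F^*)-R_1-R_2\ge0$. Choose an independent variable $N$ on a cyclic group, with entropy exactly $\eta$ below the logarithm of the group order. Regard $(Z,N)$ as an element of the product group $\mathbb G$, and share it additively among all members of $\mathsf F^*$. Any proper subfamily of the shares is then uniform and independent of $(U_{\mathsf F^*},Q,Z,N)$.

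Append each share to its $U_S$, add $\log|\mathbb G|$ to each $\beta_S$, and discard $U_{S_p}$. The shares leave $s(\Lambda)$ and $s(\Lambda;Y_k)$ unchanged for $\Lambda\subsetneq\mathsf F^*$. All the shares together determine $Z$ and have entropy $|\mathsf F^*|\log|\mathbb G|-\eta$. Consequently
$$s(\mathsf F^*)=R_1+R_2,\qquad s(\mathsf F^*;Y_k)=R_1+R_2+H(Y_k|X).$$
These are the values previously taken at $\mathsf F$. So (2) holds, and (3) holds at the private receivers. A common receiver is unaffected, because its $\mathsf W_k$ omits one member of $\mathsf E$. ∎

Step 3 is analogous to the removal of the refinement layer in multiple description coding [13].

## V. Capacity Regions That Require a Message-Free Codebook

Fix a message-free $S\in\mathsf F^*$, with trace $T$. Call the common receivers outside $T$ *outsiders*. Since $S$ is message-free, there are outsiders of both types.

In both channels below, the private receivers observe $X$. Every outsider of type $i$ observes a component $D_i$ of the input that takes $n_i$ values. Every achievable pair therefore satisfies $R_i\le\log n_i$.

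### A. A Lemma for the Converses

From here on, except in Appendix A, all information quantities are conditioned on $Q$. Constants in $O(\cdot)$ depend only on $K$, and $j$ denotes $3-i$.

**Lemma 2.** *Suppose that no member of $\mathsf F$ has trace $T$. Take a solution of (2)–(3), and put*
$$\Delta=\epsilon+|\log n_1-R_1|+|\log n_2-R_2|.$$
*There exist subtuples $U^{(k)}$ of $U_{\mathsf F}$ and numbers $t_k\ge0$ for $k\in T$, a subtuple $U^*$ common to all the $U^{(k)}$, and subtuples $U^*_1,U^*_2$ of $U^*$, with the following properties. Put $\tau=\Delta+\sum_kt_k$, and for $k\in T$ of type $i$ put*
$$\Phi_k=t_k+R_1+R_2+H(Y_k|U^{(k)})-H(D_j|D_i,U^{(k)}).$$

*(a) $\Phi_k\le H(Y_k)+O(\Delta)$.*

*(b) If $T$ contains receivers of both types, then*
$$\Phi_k\le R_1+R_2+H(Y_k|U^*)-H(D_1,D_2|U^*)+O(\tau).$$

*(c) For every finite random variable $V$,*
$$H(V|U^*,D_1,D_2)\le\sum_{k\in T}H(V|U^{(k)},D_1,D_2)+O(\tau).$$

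*(d) For $i=1,2$,*
$$H(D_i|D_j,U^*_j)\ge R_i-O(\tau),\qquad I(U^*;D_j|D_i,U^*_j)\le O(\tau).$$

The proof is in Appendix B. Informally, $U^{(k)}$ is what receiver $k$ can learn, and $U^*$ is what the receivers in $T$ share. Part (d) is where the missing codebook matters. It says that whatever $U^*$ reveals about $D_j$ was chosen almost without regard to $D_i$.

### B. Two-Sided Codebooks

Let $q$ be a prime power and put $\ell=\log q$. The input consists of
$$D_i=(A_i,B_i)\in\mathbb F_q^2,\qquad Z_i\in\mathbb F_q^2\quad(i=1,2),\qquad V\in\mathbb F_q^5.$$
The channel forms the interference term
$$D=A_1+A_2+B_1B_2.$$
A receiver of type $i$ in $T$ observes
$$Y_k=(G,\;Z_i+DG,\;\tilde V).$$
Here $G$ is uniform on $\mathbb F_q^2$, and $\tilde V$ equals $V$ with probability $1/5$ and is erased otherwise. The vector $G$ and the erasure are independent of each other and of the input.

**Theorem 3.** *Let $S\in\mathsf F^*$ be message-free and two-sided. The capacity region of this channel is*
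$$\mathcal B(\mathsf E\cup\{S\})=[0,2\ell]^2.$$
*There is a constant $c>0$, depending only on $K$, with the following property. If no member of $\mathsf F$ has the same trace as $S$, then every pair in $\mathcal B(\mathsf F)$ satisfies*
$$R_1+R_2\le(4-c)\ell+1.$$

*Proof of achievability.* Take a uniform input, and set
$$U_{S_i}=(D_i,Z_i),\qquad U_S=(D,V),\qquad r_{S_i}=\beta_{S_i}=2\ell,\qquad\beta_S=5\ell.$$
Condition (2) holds because $U_{S_1},U_{S_2},V$ are independent, with entropies $4\ell,4\ell,5\ell$.

For (3), a private receiver has no uncertainty, and an outsider has $H(U_{S_i}|D_i)=2\ell$. For $k\in T$ of type $i$, note that $D$ is uniform and independent of $D_i$. Hence
$$H(U_{S_i},U_S|Y_k)=10\ell-3\ell=7\ell,\qquad H(U_{S_i}|U_S,Y_k)=2\ell,$$
as required. Proposition 1 and the bounds $R_i\le\log n_i=2\ell$ identify the capacity region.

*Proof of the converse.* Take a pair in $\mathcal B(\mathsf F)$ and apply Lemma 2. Here $\Delta=\epsilon+4\ell-R_1-R_2$. Write $a\lesssim b$ for $a\le b+O(\Delta+1)$.

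*Step 1: entropy bounds for the channel.* Consider any joint law of $(Z_i,D)$. Two inputs with different values of $D$ give the same value of $Z_i+DG$ with probability at most $1/q$ over $G$. Two applications of Jensen's inequality give
$$H(Z_i+DG|G)\ge-\mathbb E\log\bigl(p_D(D)+1/q\bigr)\ge H(D)-1.$$
Let $h_0$ be the joint entropy of $G$ and the erasure indicator. Let $C$ be any subtuple of $U_{\mathsf F}$. Apply the last bound given $C$ when $V$ is erased, and given $(C,V)$ when it is not. Together with the bound from the size of $\mathbb F_q^2$, this yields
$$H(D|C)+\tfrac15H(V|D,C)-1\le H(Y_k|C)-h_0\le2\ell+\tfrac15H(V|C). \tag{8}$$

*Step 2: the receivers in $T$ have no rate to spare.* We have
$$H(D_j|D_i,U^{(k)})\le H(D|U^{(k)})+H(D_j|D,D_i,U^{(k)}).$$
Combining this with (8) gives
$$\Phi_k-h_0\gtrsim3\ell+t_k+\bigl[\ell-H(D_j|D,D_i,U^{(k)})\bigr]+\tfrac15H(V|D,U^{(k)}). \tag{9}$$
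The last three terms are nonnegative, since $(D,D_i)$ leaves $q$ possible values for $D_j$. On the other hand, Lemma 2(a) and (8) give $\Phi_k-h_0\lesssim3\ell$. Each of the three terms is therefore $\lesssim0$, and so is $\tau$.

Lemma 2(c) now gives $H(V|U^*,D_1,D_2)\lesssim0$. Since $T$ contains both types, we obtain
$$H(V|U^*)\lesssim4\ell,\qquad H(D_j|D,D_i,U^*)\gtrsim\ell\quad(i=1,2). \tag{10}$$

*Step 3: $U^*$ reveals almost nothing about $(D_1,D_2)$.* We use a conditionally independent copy, as in [14]. Let $D_1'=(A_1',B_1')$ be such a copy of $D_1$ given $(D_2,U_2^*,Q)$. Put $D'=A_1'+A_2+B_1'B_2$.

Lemma 2(d) gives $H(D_1|D_2,U^*_2)\gtrsim2\ell$. Hence
$$I(D_2;D_1,D_1'|U_2^*)\le4\ell-2H(D_1|D_2,U_2^*)\lesssim0.$$
Put $\pi=\Pr(B_1=B_1')$. The same bound gives
$$\ell\lesssim H(B_1'|B_1,D_2,U_2^*)\le1+(1-\pi)\ell,$$
so $\pi\ell\lesssim0$.

The tuple $(D_1,D_1',D,D')$ determines $D_2$ when $B_1\ne B_1'$, and leaves at most $q$ values otherwise. Therefore
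$$H(D_2|U_2^*)\lesssim H(D_2|D_1,D_1',U_2^*)\le2H(D|D_1,U_2^*)+\pi\ell\lesssim2H(D|D_1,U^*).$$
The last step uses the second part of Lemma 2(d). The left side is at least
$$H(D_2|D_1,U^*)=H(D|D_1,U^*)+H(D_2|D,D_1,U^*).$$
By (10), it follows first that $H(D|D_1,U^*)\gtrsim\ell$, and then that $H(D_2|D_1,U^*)\gtrsim2\ell$. The argument is symmetric in the two types, so
$$H(D_1,D_2|U^*)\ge H(D_1|D_2,U^*)+H(D_2|D_1,U^*)\gtrsim4\ell. \tag{11}$$

*Step 4: conclusion.* Insert (8), (10) and (11) into Lemma 2(b), and compare with (9):
$$3\ell\lesssim\Phi_k-h_0\lesssim4\ell+\bigl(2\ell+\tfrac45\ell\bigr)-4\ell.$$
Thus $\ell/5=O(\Delta+1)$, which means that $\Delta\ge c\ell-1$ for some $c=c(K)>0$. Letting $\epsilon\to0$ completes the proof. ∎

**Example 1.** Let $K=4$, $\mathsf E=\{12,34\}$ and $S=13$. The three codebooks indexed by $12$, $34$ and $13$ achieve capacity. The fourteen codebooks other than $13$, used together, miss the sum capacity by at least $c\log q-1$ bits.

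**Remark 3 (What the codebook does).** Its rate is $\ell$. The encoder selects an entry whose first component is the interference sequence $D^n$. The second component $V^n$ then serves as a channel codeword for that sequence. One transmission of it helps receivers that want different messages, much as overheard interference is reused in [15]. The product $B_1B_2$ makes the part of $D_2$ that matters depend on $D_1$. This is why a fixed splitting of the messages cannot replace the codebook.

### C. One-Sided Codebooks

By symmetry, let $T$ consist of receivers of type 1. The input consists of
$$D_1\in\{1,2\},\qquad D_2=(\Gamma_1,\Gamma_2)\in\mathbb Z_3^2,\qquad V\in\mathbb Z_3\setminus\{D\},\quad\text{where }D=\Gamma_{D_1}.$$
The receivers in $T$ observe $V$. This channel is deterministic and has 36 input letters.

**Theorem 4.** *Let $S\in\mathsf F^*$ be message-free and one-sided. The capacity region of this channel is*
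$$\mathcal B(\mathsf E\cup\{S\})=[0,1]\times[0,\log9].$$
*If no member of $\mathsf F$ has the same trace as $S$, then $(1,\log9)\notin\mathcal B(\mathsf F)$.*

*Proof.* For achievability, take a uniform input, no rate splitting, and
$$U_{S_i}=D_i,\qquad U_S=V,\qquad\beta_{S_1}=\beta_{S_2}=0,\qquad\beta_S=1.$$
Condition (2) holds because $D_1$ and $D_2$ are independent and $H(V|D_1,D_2)=1$. The only relevant instance of (3) with a nonzero left side has $k\in T$ and $\Lambda=\emptyset$. There, $H(D_1,V|V)=1=\beta_S$.

For the converse, suppose that $(1,\log9)\in\mathcal B(\mathsf F)$. Apply Lemma 2 with $\Delta=\epsilon\to0$. For any $C$, the chain rule gives
$$H(D_2|D_1,C)=H(V|D_1,C)+H(D_2|V,D_1,C)-H(V|D_1,D_2,C). \tag{12}$$
Use this with $C=U^{(k)}$ in Lemma 2(a), together with $H(Y_k)\le\log3$. The result is
$$t_k+\bigl[\log6-H(D_2|V,D_1,U^{(k)})\bigr]+H(V|D_1,D_2,U^{(k)})\le o(1).$$
All three terms are nonnegative, so each tends to zero, and $\tau\to0$. Lemma 2(c) and (12), now with $C=U^*$, yield
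$$H(D_2|D_1,U^*)\ge H(V|D_1,U^*)+\log6-o(1). \tag{13}$$

By Lemma 2(d) and Pinsker's inequality, $D_1$ is asymptotically uniform and independent of $(D_2,U_2^*,Q)$ in total variation. The conditional entropy of a ternary variable is uniformly continuous in the joint law, whatever the conditioning alphabet [16]. Therefore
$$2H(D|D_1,U_2^*)=H(\Gamma_1|U_2^*)+H(\Gamma_2|U_2^*)+o(1)\ge H(D_2|D_1,U^*)-o(1).$$
The second part of Lemma 2(d) lets us replace $U_2^*$ by $U^*$ on the left. With (13), this gives
$$2H(D|D_1,U^*)-H(V|D_1,U^*)\ge\log6-o(1). \tag{14}$$

Now consider any law on pairs of distinct ternary symbols $(D,V)$. Let $\theta=\min_d\Pr(D=d)$, and let $h$ denote binary entropy. Then $H(D)\le h(\theta)+1-\theta$.

The largest probability $p$ of a value of $V$ is at most $1-\theta$. If $p\ge1/2$, then $H(V)\ge h(p)\ge h(\theta)$. Otherwise $H(V)\ge1\ge h(\theta)$. In both cases,
$$2H(D)-H(V)\le2+h(\theta)-2\theta\le\log5,$$
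the middle expression being largest at $\theta=1/5$. Averaging this inequality over $(D_1,U^*,Q)$ contradicts (14). ∎

**Remark 4 (The region of [5]).** When there are no private receivers, both constructions satisfy the conditions of [5, Theorem 3] recalled in Remark 1. Take $\tilde R_{S_i}=R_i$, with $\tilde R_S=\ell$ in Theorem 3 and $\tilde R_S=\log(3/2)$ in Theorem 4. The strict gains therefore also hold for that region as published.

## VI. When Is $\mathsf F={\uparrow}\mathsf E$ Sufficient?

**Corollary 1.** *Fix the two groups.*

1. *$\mathcal R(\mathsf P)=\mathcal R({\uparrow}\mathsf E)$ for every DM BC.*
2. *$\mathcal B(\mathsf P)=\mathcal B({\uparrow}\mathsf E)$ holds for every DM BC if and only if the messages are nested or $L_1=L_2=1$.*
3. *For non-nested messages, $\mathsf F^*$ has $(2^{L_1}-1)(2^{L_2}-1)-1$ message-free members, of which $(2^{L_1}-2)(2^{L_2}-2)$ are two-sided. Deleting any one message-free member strictly shrinks $\mathcal B(\mathsf F^*)$ for some DM BC.*

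*Proof.* Part 1 follows from Theorem 1. A message-free member of $\mathsf F^*$ is specified by a proper subset of the common receivers of each type, the two subsets not both being empty. This gives the counts in part 3. It also shows that $\mathsf F^*={\uparrow}\mathsf E$ exactly in the cases listed in part 2. Distinct members of $\mathsf F^*$ have distinct traces, so the remaining claims follow from Theorems 2–4. ∎

## VII. Conclusion

Without binning, a message-free codeword depends only on sub-messages that its receivers already decode, and secret sharing absorbs it into their codebooks. With binning, the encoder may choose it as a function of both messages. For two groupcast messages, we have identified which such codebooks are needed. The two-sided ones can be worth a constant fraction of the sum capacity.

We have not optimized that fraction, and the largest possible gain from one-sided codebooks remains open. It would also be interesting to extend the classification under binning to three or more messages.

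## Appendix A: Proof of Proposition 1

Conditions (3) and (4) give $R_i\le I(X;Y_k)+\epsilon$ for $k\in S_i$. If one rate is zero, ordinary multicast coding therefore suffices. Otherwise every receiver has positive capacity, and common data can be sent to all receivers at some fixed positive rate.

Padding $U_S$ with an independent uniform variable, and adding its entropy to $\beta_S$, preserves (2)–(3). So assume $\beta_S>\epsilon$. Draw $(Q^n,U_{\mathsf F}^n)$ i.i.d. For each $S$, bin $U^n_{{\uparrow}S}$ at random three times, independently, into indices $M_S,C_S,C_S'$ of rates $r_S$, $\beta_S-\epsilon$ and $3\epsilon$.

We use [9, Theorem 1]. It states that random bin indices of jointly i.i.d. sources are asymptotically uniform and independent of $Q^n$, in expected total variation, if every nonempty subfamily of sources has total bin rate below its joint entropy given $Q$. By (2), this applies to $(M,C)=(M_S,C_S)_{S\in\mathsf F}$.

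Given $(Q^n,C,C',Y_k^n)$, receiver $k$ looks for a jointly typical $u^n_{\mathsf W_k}$ with the correct indices $C_S,C'_S$ for all $S\in\mathsf W_k$. The true tuple qualifies with high probability. For any candidate, the sets $S$ at which $u^n_{{\uparrow}S}$ is correct form an up-set $\Lambda$.

By (3), the expected number of qualifying candidates with a given relevant $\Lambda\ne\mathsf W_k$ is at most $2^{-n(\epsilon-o(1))}$. Hence receiver $k$ recovers $U^n_{{\uparrow}S_i}$, and with it all parts of message $i$, whenever $k\in S_i$.

The encoder takes $M$ from the messages and samples $U^n_{\mathsf F}$ from its conditional law given $(M,C,Q^n)$. The resulting law is asymptotically the one just analyzed. The encoder multicasts $C'$ in $O(n\epsilon)$ further channel uses, with an implied constant that depends on the channel but not on $\epsilon$. Finally, fix good bin maps, good values of $(C,Q^n)$ and the encoder's randomness, and let $\epsilon\to0$. ∎

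## Appendix B: Proof of Lemma 2

*The outsiders.* Let $o$ be an outsider of type $i$. Condition (3) at the empty up-set gives
$$s(\mathsf W_o;D_i)\le H(D_i)+\epsilon\le R_i+\Delta.$$
By (4), this has two consequences. First, $H(D_i|U_{\mathsf W_o})\le\Delta$. Second, (3) holds for $o$ with slack $\Delta$ at every up-set in $\mathsf W_o$, because an irrelevant up-set contains $S_i$ and so has $s(\Lambda;D_i)\ge R_i$.

Furthermore, if $S_i\in\Lambda$, then (5) and (4) give
$$s(\Lambda\cup\mathsf W_o)\le s(\Lambda)+s(\mathsf W_o)-s(\Lambda\cap\mathsf W_o)\le s(\Lambda)+\Delta.$$
Let $\Omega_i$ be the union of the $\mathsf W_o$ over the outsiders of type $i$. Iterating (6) and the last inequality gives
$$s(\Lambda\cup\Omega_i;\Xi)\le s(\Lambda;\Xi)+K\Delta\quad\text{if $\Xi$ determines }D_i, \tag{15}$$
$$s(\Lambda\cup\Omega_i)\le s(\Lambda)+K\Delta\quad\text{if }S_i\in\Lambda. \tag{16}$$
Put $t(\Lambda)=s(\Lambda;D_1,D_2)-R_1-R_2$. Two applications of (15), followed by (4), show that
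$$t(\Lambda)\ge-2K\Delta\quad\text{for every up-set }\Lambda. \tag{17}$$

*Definitions.* For $k\in T$ of type $i$, put
$$\Lambda_k=\mathsf W_k\cup\Omega_i,\qquad U^{(k)}=U_{\Lambda_k},\qquad t_k=t(\Lambda_k)+2K\Delta.$$
Also put
$$\Lambda_*=\bigcap_{k\in T}\Lambda_k,\qquad U^*=U_{\Lambda_*},\qquad U_j^*=U_{\Lambda_*\cap\Omega_j}.$$
A member of $\Lambda_*$ outside $\Omega_1\cup\Omega_2$ would contain all of $T$ and no outsider, so its trace would be $T$. Hence
$$\Lambda_*\subseteq\Omega_1\cup\Omega_2. \tag{18}$$

*Part (c).* By (5) and (17), both $t(\Lambda\cap\Lambda')$ and $I(U_\Lambda;U_{\Lambda'}|U_{\Lambda\cap\Lambda'},D_1,D_2)$ are at most $t(\Lambda)+t(\Lambda')+4K\Delta$. Intersect the $\Lambda_k$ one at a time, using at each step the Shannon inequality
$$H(V|C)\le H(V|A,C)+H(V|B,C)+I(A;B|C).$$
This proves (c), and also shows that $t(\Lambda_*)\le O(\tau)$.

*Parts (a) and (b).* Let $k\in T$ have type $i$. Let $\Lambda\subseteq\Lambda_k$ be an up-set with $S_i\notin\Lambda$, and put $\Lambda'=\Lambda\cup\mathsf W_k$. By (6), $s(\Lambda';Y_k)\le s(\Lambda;Y_k)+\epsilon$. By (16), $s(\Lambda_k)\le s(\Lambda')+K\Delta$. Since $\Lambda'\subseteq\Lambda_k$, it follows that
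$$s(\Lambda_k)+H(Y_k|U^{(k)})\le s(\Lambda)+H(Y_k|U_\Lambda)+O(\Delta).$$
Because $H(D_i|U^{(k)})\le\Delta$, the left side is at least $\Phi_k-O(\Delta)$. The choice $\Lambda=\emptyset$ gives (a).

If $T$ also contains a receiver $k'$ of type $j$, then $S_i\notin\Lambda_{k'}$, so we may choose $\Lambda=\Lambda_*$. This gives (b), since
$$s(\Lambda_*)=t(\Lambda_*)+R_1+R_2-H(D_1,D_2|U^*).$$

*Part (d).* Taking $\Lambda=\emptyset$ in (15) gives $s(\Omega_j;D_j)\le R_j+O(\Delta)$ and $t(\Omega_j)\le O(\Delta)$. By (17),
$$H(D_i|D_j,U_{\Omega_j})=t(\Omega_j)+R_1+R_2-s(\Omega_j;D_j)\ge R_i-O(\Delta).$$
This implies the first claim of (d).

Put $\Sigma=\Lambda_*\cap\Omega_j$. The intersection bound from part (c) gives $t(\Sigma)\le O(\tau)$. Hence
$$s(\Sigma)=t(\Sigma)+R_1+R_2-H(D_1,D_2|U_j^*)\le R_j-H(D_j|U_j^*)+O(\tau).$$
By (15), $s(\Sigma\cup\Omega_i;D_i)\le s(\Sigma)+R_i+O(\Delta)$. By (18), $\Lambda_*\subseteq\Sigma\cup\Omega_i$. Therefore
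$$\begin{aligned}
H(D_j|D_i,U^*)&\ge H(D_j|D_i,U_{\Sigma\cup\Omega_i})\\
&=t(\Sigma\cup\Omega_i)+R_1+R_2-s(\Sigma\cup\Omega_i;D_i)\\
&\ge H(D_j|U_j^*)-O(\tau).
\end{aligned}$$
Since $H(D_j|U_j^*)\ge H(D_j|D_i,U_j^*)$, the second claim follows. ∎

## References

[1] M. Salman and M. K. Varanasi, "The K-user DM broadcast channel with two groupcast messages: Achievable rate regions and the combination network as a case study," arXiv:1812.10525.

[2] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[3] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[4] C. Nair and A. El Gamal, "The capacity region of a class of three-receiver broadcast channels with degraded message sets," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[5] H. Romero and M. K. Varanasi, "Rate splitting, superposition coding and binning for groupcasting over the broadcast channel: A general framework," arXiv:2011.04745.

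[6] C. Nair, A. El Gamal, and Y.-K. Chia, "An achievability scheme for the compound channel with state noncausally available at the encoder," arXiv:1004.3427.

[7] M. Benammar, P. Piantanida, and S. Shamai, "On the compound broadcast channel: Multiple description coding and interference decoding," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[8] A. Gohari, A. El Gamal, and V. Anantharam, "On Marton's inner bound for the general broadcast channel," arXiv:1006.5166.

[9] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[10] J. Muramatsu and S. Miyake, "Multi-terminal codes using constrained-random-number generators," in *Proc. ISITA*, 2018.

[11] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[12] L. Wang, E. Şaşoğlu, B. Bandemer, and Y.-H. Kim, "A comparison of superposition coding schemes," arXiv:1302.1258.

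[13] J. Wang, J. Chen, L. Zhao, P. Cuff, and H. Permuter, "On the role of the refinement layer in multiple description coding and scalable coding," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[14] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[15] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[16] R. Alicki and M. Fannes, "Continuity of quantum conditional information," *J. Phys. A*, vol. 37, 2004.
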